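# Dimension-free rounding errors for randomized CholeskyQR based on LU decomposition with partial pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Guan and Qiao proved that their randomized CholeskyQR algorithm, RCLUPP, factorizes $X\in\mathbb R^{m\times n}$ with loss of orthogonality $O(mnu)$ and residual $O(n^{3/2}u\|X\|_F+n^2u\|X\|_2)$, where $u$ is the unit roundoff. We first reduce both bounds by a factor of order $\sqrt n$ without changing the algorithm. We then give a dithered variant, DRCLUPP, which satisfies $\|\hat Q^\top\hat Q-I_n\|_F=O(u)\|I_n\|_F$ and $\|\hat Q\hat R-X\|_F=O(u)\|X\|_F$ with high probability whenever $\|X\|_F/\sigma_n(X)\le c/u$. No constant depends on $m$ or $n$, and this accuracy is optimal up to a constant. The spectral-norm bounds lose one factor $\log m$ and extend to tall matrices of any rank. The matrix products run in ordinary round-to-nearest arithmetic, and no statistical model of rounding errors is assumed. With a fast sketch, the leading cost can be brought arbitrarily close to $3mn^2$ flops, against $5mn^2$ for RCLUPP.

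## 1 Introduction

A thin QR decomposition writes $X\in\mathbb R^{m\times n}$, $m\ge n$, as $X=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular. CholeskyQR takes $R$ to be the Cholesky factor of $X^\top X$ and sets $Q=XR^{-1}$. It is fast when $m\gg n$, but reliable only for well-conditioned $X$. It is therefore repeated (CholeskyQR2), preconditioned, or both. Fan, Guan and Qiao [1] build the preconditioner from an LU decomposition with partial pivoting of a sketch $SX$, where $S\in\mathbb R^{s\times m}$ and $n\le s\le m$.

**Algorithm 1.** $[Q,R]=\mathrm{RCLUPP}(X)$

1. $X_s=SX$ and $PX_s=MN$ (LU decomposition).
2. $[Q_s,R_0]=\mathrm{HouseholderQR}(M)$ and $R_1=R_0N$.
3. $Q_1=XR_1^{-1}$.
4. $[Q_2,R_2]=\mathrm{CholeskyQR}(Q_1)$ and $R_3=R_2R_1$.
5. $[Q,R_4]=\mathrm{CholeskyQR}(Q_2)$ and $R=R_4R_3$.

Under conditions on the computed LU factors, the main theorem of [1] gives
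$$\|\hat Q^\top\hat Q-I_n\|_F=O(mnu),\qquad \|\hat Q\hat R-X\|_F=O(n^{3/2}u\|X\|_F+n^2u\|X\|_2).$$

We improve this theorem in two steps. Theorem 3.2 gains a factor of order $\sqrt n$ in both bounds for Algorithm 1 itself. Theorem 4.6, our main result, removes the dimensions from the relative errors. It concerns a variant, DRCLUPP, with a block size $b$. For fixed $b$ and fixed failure probability it gives
$$\|\hat Q^\top\hat Q-I_n\|_F\le C\sqrt n\,u,\qquad \|\hat Q\hat R-X\|_F\le Cu\|X\|_F\qquad\text{if}\quad \frac{\|X\|_F}{\sigma_n(X)}\le\frac cu ,$$
with no hypothesis on any computed quantity.

The idea is to add random matrices of low rank to both factors of each large product and to subtract their contribution afterwards. An exponential-sum estimate shows that the round-to-nearest errors inside the product are then unbiased, and uncorrelated along rows and columns, up to higher-order terms. Because the added matrices have low rank, the subtraction is cheap.

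Section 2 recalls earlier work. Sections 3 and 4 analyze RCLUPP and DRCLUPP. Section 5 contains the comparisons, a lower bound, the flop count and the extension to arbitrary rank. Section 6 concludes.

Throughout, $\mathbb F$ is the set of binary floating-point numbers with $t\ge24$ significant bits, $u=2^{-t}$, and $fl$ rounds to nearest with ties to even. Underflow and overflow are excluded. For $z\ne0$, $\mathrm{ulp}(z)$ is the power of two $g$ with $2^{t-1}g\le|z|<2^tg$. Hats mark computed quantities, $\sigma_n$ is the smallest singular value, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants whose value may change. We call $S$ an $\epsilon$-embedding for $X$ if
$$(1-\epsilon)\|Xy\|_2^2\le\|SXy\|_2^2\le(1+\epsilon)\|Xy\|_2^2\quad\text{for all }y.$$
A random $S$ is an $(\epsilon,p,n)$ oblivious embedding if this holds with probability at least $1-p$ for each fixed $X$.

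## 2 Development of CholeskyQR

### 2.1 CholeskyQR2 and its preconditioned variants

Yamamoto et al. [2] proved the orthogonality bound $6(mnu+n(n+1)u)$ for CholeskyQR2. Shifting [3], LU decomposition [4] and sketching [5, 6] admit larger condition numbers, and recent work computes the preconditioner in low precision [7, 8]. Balabanov [5] performs the minor operations in higher precision, which removes $m$, but not $n$, from the analysis of the preconditioning step. We borrow that device. He also gives a rank-revealing variant that needs no condition on $X$.

### 2.2 RCLUPP

Let $p_1=\max(\sqrt n,\|S\|_F)$, $k_1=\|\hat M\|_F/\|\hat M\|_2$, $k_s=\|SX-\hat X_s\|_F/\|X\|_2$ and $p_2=\max\big(k_1n^{3/2}u,\ k_s/(\sqrt{1-\epsilon}-k_s)\big)$. The analysis in [1] sets the constant in the error bound for HouseholderQR to one and assumes
$$\sqrt{\tfrac{1-\epsilon}{1+\epsilon}}>\max\Big(\tfrac{40}{3}\sqrt{mnu+n(n+1)u}+0.1,\ \tfrac5{39}\Big),\qquad \sqrt{1-\epsilon}>1.02m\sqrt n\,u\|S\|_F,\tag{1}$$
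$$64u\max(p_1m\sqrt n,\ sn^{3/2})\le1,\tag{2}$$
$$\kappa_2(\hat M)\le\frac1{25.5snk_1u},\qquad \kappa_2(\hat M)\kappa_2(\hat N)\le\frac1{21.4p_2}.\tag{3}$$

**Lemma 2.1** ([1, Theorem 3.1 and its proof]). *Let $\operatorname{rank}X=n$, let $S$ be an $\epsilon$-embedding for $X$, and assume (1)–(3). Put $h=\big(\frac{0.78}{\sqrt{1+\epsilon}}-\frac{0.1}{\sqrt{1-\epsilon}}\big)^{-1}$ and $\omega=h/\sqrt{1-\epsilon}$. Then*
$$\|\hat Q^\top\hat Q-I_n\|_F\le6(mnu+n(n+1)u),$$
$$\|\hat Q\hat R-X\|_F\le\Delta:=\omega u\,(4.36n^{3/2}\|X\|_F+3.02n^2\|X\|_2).$$
*Moreover, for $*\in\{2,F\}$,*
$$\|\hat Q_1\|_2\le\tfrac{1.3}{\sqrt{1-\epsilon}},\quad\|\hat R_2\|_2\le\tfrac{1.33}{\sqrt{1-\epsilon}},\quad\|\hat R_1\|_*\le h\|X\|_*,\quad\|\hat R_3\|_*\le1.36\,\omega\|X\|_*,$$
$$\|\hat R_4\|_2\le1.06,\quad\|\hat Q\|_2\le1.09,\quad\|\hat Q_2^\top\hat Q_2-I_n\|_2\le\tfrac5{64}.$$

The last inequality is the bound of [2] for one pass of CholeskyQR, whose hypothesis is verified for $\hat Q_1$ in [1]. The later analysis of the variant RCLUPPr [9] and the partly probabilistic analysis of CholeskyQR2 in [10] give bounds of the same orders.

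### 2.3 Accurate summation and randomized rounding

Doubled precision [11] and error-free splitting [12] make a product accurate, but they multiply its leading cost. The FABsum algorithm of Blanchard, Higham and Mary [13] avoids this by summing short blocks in working precision and combining them accurately. We use the same blocking.

Accurate summation alone cannot remove the dimension from normwise bounds. Form $A$ from a Hadamard matrix of order $k$ by replacing $1$ with $1+2u$ and $-1$ with $-(1+6u)$, and let $y=(1.5,\dots,1.5)^\top$. Rounding any product $A_{ij}y_j$ gives the error $+u$. Even if the rounded products are added exactly, the error in $Ay$ has norm $k^{3/2}u\approx\frac23\sqrt k\,u\|A\|_2\|y\|_2$.

Errors cancel if they are assumed mean independent, or if every operation is rounded stochastically [14]. Under such a model, HouseholderQR has backward error of order $\sqrt{mn}\,u$ [15]. We instead prove cancellation for round to nearest. Our tool is subtractive dither [16], which has been used to quantize the factors of a matrix product (see [17]). Here it acts on the roundings inside the product. A related device is the deterministic rank-one shift with which Higham and Mary [18] center the data.

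## 3 Numerical stability of RCLUPP

In this section the order of summation is arbitrary, but it is the same for all entries of a product, and for all entries in one column of a triangular solve or of a lower Cholesky factor. The textbook loops and their blocked forms have this property.

### 3.1 Some bounds of RCLUPP

We estimate partial sums as whole vectors, as in Björck's bound for the residual of modified Gram–Schmidt [19].

**Lemma 3.1.** *Let $ku\le1/64$ and $nu\le1/64$. Let $A$ have $k$ columns, let $\hat Q$ be computed from $QT=X$ by substitution with $T$ upper triangular of order $n$, and let $\hat R$ be the computed Cholesky factor of $G\in\mathbb F^{n\times n}$. Then*
$$\|fl(AB)-AB\|_F\le1.3ku\|A\|_2\|B\|_F,\tag{4}$$
$$\|\hat QT-X\|_F\le1.3nu\|\hat Q\|_2\|T\|_F,\tag{5}$$
$$\|\hat R^\top\hat R-G\|_F\le1.84(n+1)u\|\hat R\|_2\|\hat R\|_F.\tag{6}$$

*Proof.* Let arrays $v_1,\dots,v_k$, each rounded at most once, be added along a binary tree. For a node $I$, let $v_I$ be the exact sum below it and $e_I$ the Frobenius norm of its error. At a leaf, $e_i\le u\|v_i\|_F$. At a node with children $I',I''$, we have $e_I\le(1+u)(e_{I'}+e_{I''})+u\|v_I\|_F$. Hence the final error is at most
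$$1.02u\Big(\sum_i\|v_i\|_F+\sum_{I\text{ internal}}\|v_I\|_F\Big).\tag{7}$$

For (4), take $v_i=A_{:,i}B_{i,:}$. The first sum in (7) is at most $\sqrt k\|A\|_2\|B\|_F$. Each of the $k-1$ terms of the second is at most $\|A\|_2\|B\|_F$. Now use $k-1+\sqrt k\le1.25k$.

For (5), let $e=\hat QT_{:,j}-X_{:,j}$ and $\beta=\|\hat Q\|_2\|T_{:,j}\|_2$. The summands are $X_{:,j}$, which is exact, and $-\hat q_iT_{ij}$ for $i<j$. A partial sum without $X_{:,j}$ has norm at most $\beta$. A partial sum with it has the form $\sum_{i\le j,\,i\notin I}\hat q_iT_{ij}-e$, of norm at most $\beta+\|e\|_2$. The division contributes at most $u\|\hat q_j\|_2|T_{jj}|$, and $\sum_{i\le j}\|\hat q_i\|_2|T_{ij}|\le\sqrt n\beta$. Thus
$$\|e\|_2\le1.02u\big((n-1+\sqrt n)\beta+n\|e\|_2\big),$$
so $\|e\|_2\le1.3nu\beta$. Square and sum over $j$.

For (6), apply this argument to rows $j,\dots,n$ of column $j$ of $\hat R^\top$. The square root adds at most $1.02u\hat R_{jj}^2$, which replaces $n$ by $n+1$. Passing from the lower triangle to the symmetric matrix costs a factor $\sqrt2$. ∎

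### 3.2 Rounding error analysis of RCLUPP

**Theorem 3.2.** *Under the hypotheses of Lemma 2.1, Algorithm 1 satisfies*
$$\|\hat Q^\top\hat Q-I_n\|_F\le(2m+6(n+1))\sqrt n\,u,\qquad\|\hat Q\hat R-X\|_F\le\frac{1.3\,\Delta}{\sqrt n}.$$

*Proof.* **Bounding $\|\hat Q^\top\hat Q-I_n\|_F$.** Let $E=\hat R_4^\top\hat R_4-\hat Q_2^\top\hat Q_2$ and $E'=\hat Q\hat R_4-\hat Q_2$. Lemmas 2.1 and 3.1 give
$$\|E\|_F\le(1.41m+2.07(n+1))\sqrt n\,u,\qquad\|E'\|_F\le1.51n^{3/2}u .$$
By (1), $mnu+n(n+1)u<0.0046$, so $\sigma_n(\hat R_4)^2\ge59/64-\|E\|_F\ge0.91$. In the identity
$$\hat R_4^\top(\hat Q^\top\hat Q-I_n)\hat R_4=\hat Q_2^\top E'+E'^\top\hat Q\hat R_4-E,$$
the right side has Frobenius norm at most $2.2\|E'\|_F+\|E\|_F$. Dividing by $0.91$ gives the first bound.

**Bounding $\|\hat Q\hat R-X\|_F$.** We have
$$\begin{aligned}\hat Q\hat R-X={}&(\hat Q_1\hat R_1-X)+\hat Q_2(\hat R_3-\hat R_2\hat R_1)+\hat Q(\hat R-\hat R_4\hat R_3)\\&+(\hat Q_2\hat R_2-\hat Q_1)\hat R_1+E'\hat R_3 .\end{aligned}$$
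By the same lemmas, the first three terms contribute at most $1.3nu\,\omega(1.3+1.39+1.58)\|X\|_F$. The last two contribute at most $1.3n^{3/2}u\,\omega(1.39+1.58)\|X\|_2$. The total is at most $1.3\Delta/\sqrt n$. ∎

## 4 Numerical stability of DRCLUPP

We now assume a fused multiply-add (FMA), and we use two software tools for the minor operations.

- *Double-word arithmetic* stores a number as a sum of two elements of $\mathbb F$. It performs $+,-,\times,/,\sqrt{\ }$ in $O(1)$ flops with relative error at most $16u^2$ [20, 21]. The standard bounds of [22] apply to it with this unit roundoff.
- *Stochastic rounding* sends a number to one of its two neighbors on a grid, with mean error zero and independently of everything else. Given random bits, it takes $O(1)$ operations [23]. We write $\mathrm{SR}$ for entrywise stochastic rounding to $\mathbb F$, so $|\mathrm{SR}(z)-z|\le2u|z|$. Only $O(mn)$ numbers will be rounded stochastically.

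Fix a power of two $b$ and a number $\delta\in(0,1)$. Put
$$\mu=(bt)^3,\qquad K=\frac1{32bu},\qquad\lambda_F=\ln\frac{16}\delta,\qquad\lambda_2=\ln\frac{16m}\delta,\qquad\tau_*=\lambda_*\sqrt b\,u,$$
where $*$ stands for $2$ or $F$. We assume
$$u\max(p_1m\sqrt n,\ sn^{3/2},\ \mu n)\le1.\tag{8}$$
The first two conditions are weaker than (2). For $t=53$ and $b=32$, the third allows $n\le10^6$. Note that (8) implies $mnu\le1$ and $bu\le t^{-3}$.

**Dithering.** Let $A\in\mathbb F^{m'\times b}$ have row norms $x_i$. Zero rows are left unchanged, and the others are treated as follows.

1. Choose a power of two $\alpha_i\in[x_i/(8b),\,x_i/(2b)]$.
2. Round $A_{ik}$ stochastically to a multiple $A^\circ_{ik}$ of $g_{ik}=\mathrm{ulp}(|A_{ik}|+2\alpha_i)$.
3. Label the rows by distinct pairs $(i_1,i_2)\in\{1,\dots,\lceil\sqrt{m'}\rceil\}^2$. Draw two $\lceil\sqrt{m'}\rceil\times b$ matrices $\Gamma,\Gamma'$ with independent entries, uniform on $\mathcal U=\{0,1/K,\dots,1-1/K\}$. Set
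$$(\Xi_A)_{ik}=\alpha_i(\Gamma_{i_1k}+\Gamma'_{i_2k}),\qquad\tilde A=A^\circ+\Xi_A .$$

The last addition is exact. Indeed, $g_{ik}\le2u(8b+2)\alpha_i\le\alpha_i/K$, so $\alpha_i/K$ is a multiple of $g_{ik}$. Hence $|A^\circ_{ik}|\le2^tg_{ik}-2\alpha_i$, and $\tilde A_{ik}$ is a multiple of $g_{ik}$ of magnitude at most $2^tg_{ik}$.

A matrix $B\in\mathbb F^{b\times n'}$ with column norms $y_j$ is dithered through its transpose. This gives $\beta_j$, $B^\circ$, $\Xi_B$ and $\tilde B$.

**Algorithm 2.** $W=\mathrm{DProd}(A,B)$

1. Dither $A$ and $B$ independently.
2. Set $W_0=0$ and $W_k=fl(W_{k-1}+\tilde A_{:,k}\tilde B_{k,:})$ for $k=1,\dots,b$, with one FMA per entry.
3. Return $W=W_b-\Xi_AB^\circ-\tilde A\Xi_B$ in double-word arithmetic. The rows of $\Xi_AB^\circ$ are assembled from those of $\Gamma B^\circ$ and $\Gamma'B^\circ$, and $\tilde A\Xi_B$ is formed likewise.

For $B=A^\top$ there is a *symmetric mode*. It takes $\beta=\alpha$ and $B^\circ=(A^\circ)^\top$, keeps $\Xi_A$ and $\Xi_B$ independent, computes the upper triangle of $W$ and mirrors it. For $Q\in\mathbb F^{m\times n}$, split $Q$ into blocks $Q_v$ of $b$ rows, padding with zeros. Then $\mathrm{DGram}(Q)$ is the double-word sum of the symmetric products $\mathrm{DProd}(Q_v^\top,Q_v)$.

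**Algorithm 3.** $\hat Q=\mathrm{DSolve}(X,T)$, for $T\in\mathbb F^{n\times n}$ upper triangular and nonsingular

Set $L=X$. For each block $J$ of $b$ consecutive columns, from left to right, let $J^+$ be the set of later columns and do the following in double-word arithmetic.

1. For $j\in J$, compute $z_j=\big(L_{:,j}-\sum_{i\in J,\,i<j}\hat q_iT_{ij}\big)/T_{jj}$ and set $\hat q_j=\mathrm{SR}(z_j)$.
2. If $J^+\neq\emptyset$, subtract $\mathrm{DProd}(\hat Q_{:,J},T_{J,J^+})$ from $L_{:,J^+}$.

**Algorithm 4.** $[Q,R]=\mathrm{DRCLUPP}(X)$

All arithmetic outside DSolve and DGram is double-word. The entries of $X$ may be double-word numbers.

1. $X_s=SX$ and $PX_s=MN$. If the elimination breaks down, or if $sn^{3/2}u\|M\|_F\|N\|_F>\|X_s\|_F$, reset $M=X_s$, $N=I_n$ and $P=I_s$.
2. $[Q_s,R_0]=\mathrm{HouseholderQR}(M)$ and $R_1=\mathrm{SR}(R_0N)$.
3. $Q_1=\mathrm{DSolve}(X,R_1)$.
4. $G=\mathrm{DGram}(Q_1)$ and $R_2=\mathrm{SR}(\mathrm{Cholesky}(G))$.
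5. $Q=\mathrm{DSolve}(Q_1,R_2)$ and $R=\mathrm{SR}(R_2R_1)$.

### 4.1 Some bounds of DRCLUPP

#### 4.1.1 Bounding the bias of one FMA

We use the inequalities of Erdős–Turán and Koksma [24, Chapter 2, Theorems 2.5 and 5.1]. If $\psi$ has period one, mean zero and total variation at most $2$ on $[0,1]$, then for any real numbers $w_j$, at most $K$ in number,
$$\Big|\sum_j\psi(w_j)\Big|\le C\Big(1+\sum_{\nu=1}^K\frac1\nu\Big|\sum_je^{2\pi\mathrm i\nu w_j}\Big|\Big).\tag{9}$$

**Lemma 4.1.** *Let $\xi,\eta$ be independent and uniform on $\mathcal U$. Let $z=z_0+(a+\xi)(a'+\eta)$ with real constants $z_0,a,a'$, and suppose that $|z|\le320b^2$ for every outcome. Then*
$$\mathbb E_\xi\big|\mathbb E_\eta(fl(z)-z)\big|\le Ct^3b^4u^2 .$$

*Proof.* Write $\xi=i/K$ and $\eta=j/K$. Outcomes with $z=0$ or $\mathrm{ulp}(z)\le K^{-2}$ contribute at most $K^{-2}$. Since $\mathrm{ulp}(z)\le640b^2u\le2^tK^{-2}$, every other outcome has $\mathrm{ulp}(z)=g:=2^lK^{-2}$ for some $1\le l\le t$.

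Fix $l$ and the sign of $z$. For each $i$, the corresponding values of $j$ form an interval $J_i$, because $z$ is affine in $j$. On this interval, $z/g$ is an arithmetic progression with difference
$$\theta_i=\frac{a+i/K}{Kg}=\theta_0+i2^{-l}.$$

Let $\psi_\pm(w)$ be the nearest integer to $w$ minus $w$, with value $\pm\frac12$ at half-integers. Then $g\psi_-(z/g)\le fl(z)-z\le g\psi_+(z/g)$. Apply (9) to both functions and sum the geometric series. With $\langle\cdot\rangle$ denoting distance to $\mathbb Z$, this gives
$$\Big|\sum_{j\in J_i}(fl(z)-z)\Big|\le Cg\Big(1+\sum_{\nu=1}^K\frac1\nu\min\big(K,\langle\nu\theta_i\rangle^{-1}\big)\Big).\tag{10}$$

We sum over $i$ as in Vinogradov's estimate for bilinear sums. Let $d_\nu=\gcd(\nu,2^l)$ and $r=2^l/d_\nu$. For $r$ consecutive values of $i$, the points $\nu\theta_i$ are equally spaced modulo one. After the point closest to $\mathbb Z$ is removed, the $k$-th closest is at distance at least $k/(2r)$. Therefore
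$$\sum_{i=0}^{K-1}\min\big(K,\langle\nu\theta_i\rangle^{-1}\big)\le\Big(\frac Kr+1\Big)(K+2tr)\le d_\nu K^22^{-l}+5t2^t .$$
Also $\sum_{\nu\le K}1/\nu\le t$. Writing $\nu$ as a power of two times an odd number gives $\sum_{\nu\le K}d_\nu/\nu\le t^2$.

Now sum (10) over $i$ and divide by $K^2$. The chosen $l$ and sign contribute at most $Ct^2(K^{-2}+2^{l+t}K^{-4})$. Summing over $l$ and both signs gives $C(t^3K^{-2}+t^24^tK^{-4})\le Ct^3b^4u^2$. ∎

#### 4.1.2 Bounding $\mathrm{DProd}(A,B)-AB$

Define
$$\mathcal G(B)=B^\top B+\operatorname{diag}(B^\top B)+\mu u\|B\|_F^2I .$$
This matrix is positive semidefinite and additive over row blocks of $B$. If $B$ has at most $n$ columns, then (8) gives
$$\|\mathcal G(B)\|_2\le3\|B\|_2^2,\qquad\|\mathcal G(B^\top)\|_2\le3\|B\|_2^2,\qquad\operatorname{tr}\mathcal G(B)\le3\|B\|_F^2.\tag{11}$$
For matrix martingale differences $D_k$, let $\mathbb E_{k-1}$ be the expectation given the past, and put
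$$V_1=\sum_k\mathbb E_{k-1}D_k^\top D_k,\qquad V_2=\sum_k\mathbb E_{k-1}D_kD_k^\top .$$

**Lemma 4.2.** *In either mode, $W=\mathrm{DProd}(A,B)$ satisfies $W-AB=\sum_{k=0}^bD_k+F$, where the $D_k$ are martingale differences and, for every outcome,*
$$\|D_k\|_F\le C\sqrt b\,u\|A\|_2\|B\|_2,\qquad|F_{ij}|\le C\mu u^2x_iy_j,\qquad|W_{ij}|\le Cx_iy_j,$$
$$V_1\preceq Cbu^2\|A\|_2^2\,\mathcal G(B),\qquad V_2\preceq Cbu^2\|B\|_2^2\,\mathcal G(A^\top).$$

*Proof.* We reveal $A^\circ$ and $B^\circ$ at time $0$, and the dither variables of $\tilde A_{:,k}$ and $\tilde B_{k,:}$ at time $k$. Recall that $\|A\|_F\le\sqrt b\|A\|_2$, and likewise for $B$.

*Rounding of the factors.* The entries of $A'=A^\circ-A$ are independent and centered, with $|A'_{ik}|\le2u(|A_{ik}|+x_i/b)$. So row $i$ of $A'$ has norm at most $4ux_i$, and each column has norm at most $4u\|A\|_2$. It follows that
$$\mathbb E(A'B)^\top(A'B)\preceq16u^2\|A\|_2^2B^\top B,\qquad\mathbb E(A'B)(A'B)^\top\preceq16u^2\|B\|_2^2\operatorname{diag}(AA^\top),$$
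and $\|A'B\|_F\le4\sqrt b\,u\|A\|_2\|B\|_2$. The transposed statements hold for $AB'$, where $B'=B^\circ-B$. We use
$$(Y+Z)^\top(Y+Z)\preceq2Y^\top Y+2Z^\top Z.\tag{12}$$
It shows that $D_0=A'B+AB'$ obeys the required bounds in either mode. The term $A'B'$ goes into $F$.

*Size of the FMA errors.* Row $i$ of $\Xi_A$ has norm at most $x_i/\sqrt b$, so $\|\Xi_A\|_F\le\|A\|_2$. Hence $\|\tilde A_{i,:}\|_2\le2.1x_i$ and $\|\tilde A\|_2\le2.1\|A\|_2$, and similarly for $\tilde B$. Let $E_k$ be the rounding error committed in forming $W_k$. Entrywise,
$$|E_k|\le u\Big(\big|\tilde A_{:,1:k}\tilde B_{1:k,:}\big|+\sum_{l<k}|E_l|\Big).$$
Since $2.1^2(1+u)^b\le5$, induction on $k$ gives
$$|(E_k)_{ij}|\le5ux_iy_j,\quad\|(E_k)_{i,:}\|_2\le5ux_i\|B\|_2,\quad\|(E_k)_{:,j}\|_2\le5u\|A\|_2y_j.\tag{13}$$
It also shows that the number rounded in entry $(i,j)$ has magnitude at most $5x_iy_j\le320b^2\alpha_i\beta_j$.

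*Bias.* Entries with $x_iy_j=0$ have no error. For another entry, let $\xi$ be either dither variable of $\tilde A_{ik}$ and $\eta$ either dither variable of $\tilde B_{kj}$. Fix all other variables. Scaling by $\alpha_i\beta_j$ commutes with $fl$, so Lemma 4.1 gives
$$\mathbb E_\xi\big|\mathbb E_\eta(E_k)_{ij}\big|\le Ct^3b^4u^2\alpha_i\beta_j\le C\frac\mu bu^2x_iy_j.\tag{14}$$
The same holds with $\xi$ and $\eta$ exchanged. We set $D_k=E_k-\mathbb E_{k-1}E_k$ and put the $b$ conditional means into $F$. The bound on $\|D_k\|_F$ follows from (13).

*Correlations.* Let $j\ne j'$. Their labels differ, so some dither variable $\eta$ of $\tilde B_{kj}$ does not occur in $\tilde B_{kj'}$. Then $(E_k)_{ij'}$ does not depend on $\eta$, and (13) and (14) give
$$\big|\mathbb E_{k-1}(E_k)_{ij}(E_k)_{ij'}\big|\le C\frac\mu bu^3x_i^2y_jy_{j'}.\tag{15}$$
Thus the off-diagonal part of $\mathbb E_{k-1}E_k^\top E_k$ has norm at most $C\mu u^3\|A\|_2^2\|B\|_F^2$. By (13), its $j$-th diagonal entry is at most $25u^2\|A\|_2^2y_j^2$. Hence
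$$\mathbb E_{k-1}D_k^\top D_k\preceq\mathbb E_{k-1}E_k^\top E_k\preceq Cu^2\|A\|_2^2\mathcal G(B).$$
Summing over $k$ bounds $V_1$. Exchanging rows and columns bounds $V_2$.

*The correction.* We have $\tilde A\tilde B-\Xi_AB^\circ-\tilde A\Xi_B=A^\circ B^\circ$. The double-word errors in step 3 are at most $Cbu^2x_iy_j$ and go into $F$. The entrywise bounds above also give $|W_{ij}|\le Cx_iy_j$.

*Symmetric mode.* Here $x=y$ and $D_0$ is symmetric, so mirroring changes neither $D_0$ nor the entrywise bounds. It replaces $E_k$ by the sum of its upper triangle and the transpose of its strict upper triangle. Estimates (13) and (15) remain true when a fixed set of entries is set to zero. So (12) gives the same conclusions. ∎

#### 4.1.3 Bounding $\mathrm{SR}(A)-A$ and $\mathrm{DGram}(Q)-Q^\top Q$

**Lemma 4.3.** *Let $D_k$ be martingale differences with $n$ columns and at most $m$ rows. Let $\varrho_2\le\varrho_F$ be constants such that, for every outcome,*
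$$\|D_k\|_F\le\varrho_2,\qquad\|V_1\|_2\le\varrho_2^2,\qquad\|V_2\|_2\le\varrho_2^2,\qquad\operatorname{tr}V_1\le\varrho_F^2 .$$
*Fix $*\in\{2,F\}$ and a matrix $H$. Each of the following holds with probability at least $1-\delta/8$:*
$$\max_l\Big\|\sum_{k\le l}D_k\Big\|_*\le2\lambda_*\varrho_*,\qquad\Big\|\sum_kD_kH\Big\|_*\le2\lambda_*\varrho_2\|H\|_* .$$

*Proof.* Suppose the increments of a martingale have norm at most $\varrho$ and its predictable variation is at most $\varrho^2$. Then the probability that its norm ever reaches $w$ is at most
$$d\exp\Big(-\frac{w^2/2}{\varrho^2+\varrho w/3}\Big).$$
For the Frobenius norm, this holds with variation $\operatorname{tr}V_1$ and $d=2$, as a consequence of Pinelis [25, Theorem 3.4]. For the spectral norm, it holds with variation $\max(\|V_1\|_2,\|V_2\|_2)$ and $d=m+n$, by Tropp [26, Corollary 1.3]. Taking $w=2\lambda_*\varrho$ gives at most $de^{-\lambda_*}\le\delta/8$.

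This proves the first claim, and also the second for $*=2$. For $*=F$, apply it to $D_kH$, whose variation is $\operatorname{tr}(H^\top V_1H)\le\varrho_2^2\|H\|_F^2$. ∎

**Lemma 4.4.** *For $A\in\mathbb R^{n\times n}$ and $Q\in\mathbb F^{m\times n}$, each of the following holds with probability at least $1-\delta/8$:*
$$\|\mathrm{SR}(A)-A\|_*\le C\tau_*\|A\|_*,\qquad\|\mathrm{DGram}(Q)-Q^\top Q\|_*\le C\tau_*\|Q\|_2\|Q\|_* .$$

*Proof.* For the first bound, reveal one entry at a time. Then $V_1$ and $V_2$ are diagonal, and Lemma 4.3 applies with $\varrho_*=2u\|A\|_*$.

For the second, concatenate the differences from Lemma 4.2 over all blocks. By additivity, $V_1,V_2\preceq Cbu^2\|Q\|_2^2\mathcal G(Q)$. By (11), Lemma 4.3 applies with $\varrho_*=C\sqrt b\,u\|Q\|_2\|Q\|_*$. The matrices $F$ and the errors of the double-word summation have total Frobenius norm at most $C(\mu+m)u^2\|Q\|_F^2$. By (8), this is at most $Cu\|Q\|_2^2$. ∎

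#### 4.1.4 Bounding $\hat QT-X$

**Lemma 4.5.** *There is an absolute $c_1>0$ with the following property. Let $Y=XT^{-1}$ and $\hat Q=\mathrm{DSolve}(X,T)$, and suppose that $\tau_*\|T\|_*\|T^{-1}\|_2\le c_1$. Then, with probability at least $1-\delta/8$,*
$$\|\hat QT-X\|_*\le C\tau_*\|Y\|_2\|T\|_*.\tag{16}$$
*For a fixed $H$, with probability at least $1-\delta/4$ we have both (16) and*
$$\|(\hat QT-X)H\|_*\le C\tau_*\|Y\|_2\|T\|_2\|H\|_*.\tag{17}$$

*Proof.* List, in order of occurrence, the differences $-D_k$ from the calls to DProd, padded with zero columns, and the matrices $T_{jj}(\hat q_j-z_j)e_j^\top$. They form a martingale difference sequence. Let $\Sigma$ be its sum and $\Sigma_j$ its partial sum just before $z_j$ is rounded. Let $Z_j=[\hat q_1,\dots,\hat q_{j-1},z_j]$, and let $T^{(j)}$ be the leading block of $T$ of order $j$. Then
$$Z_jT^{(j)}-X_{:,1:j}=(\Sigma_j)_{:,1:j}+F_j,\qquad\hat QT-X=\Sigma+F_n,\tag{18}$$
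where $F_j$ collects the matrices $-F$ of Lemma 4.2 and the double-word errors.

By [22, Lemma 8.4], the double-word error in entry $(i,l)$ is at most $Cnu^2$ times the sum of $|(z_l)_iT_{ll}|$ and the magnitudes of the terms subtracted from $X_{il}$. Lemma 4.2, the Cauchy–Schwarz inequality and $|z_l|\le2|\hat q_l|$ then give
$$|(F_j)_{il}|\le C(n+\mu)u^2\|(Z_j)_{i,:}\|_2\|T_{:,l}\|_2 .$$
With (8), we obtain
$$\|F_j\|_F\le Cu\|Z_j\|_2\|T\|_2.\tag{19}$$

The size of the increments depends on the computed columns, so we stop the martingale just before rounding the first $z_j$ with $\|Z_j\|_2>2\|Y\|_2$. This is a stopping time. Let $Q'$ consist of the columns rounded before it. Then $\|Q'\|_2\le2(1+2u)\|Y\|_2$.

Let $T'$ be $T$ with its diagonal blocks removed, so $\|T'\|_*\le2\|T\|_*$. In the stopped martingale, the calls to DProd contribute at most
$$Cbu^2\|Y\|_2^2\,\mathcal G(T')\ \text{ to }V_1,\qquad Cbu^2\|T\|_2^2\,\mathcal G(Q'^\top)\ \text{ to }V_2 .$$
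The roundings of the $z_j$ contribute at most $Cu^2\|Y\|_2^2\operatorname{diag}(T_{jj}^2)$ to $V_1$ and $Cu^2\|T\|_2^2\operatorname{diag}(Q'Q'^\top)$ to $V_2$. Every increment has Frobenius norm at most $C\sqrt b\,u\|Y\|_2\|T\|_2$. By (11), Lemma 4.3 applies with $\varrho_*=C\sqrt b\,u\|Y\|_2\|T\|_*$.

Suppose the first event of Lemma 4.3 occurs and the martingale stops at column $j$. Since $X_{:,1:j}(T^{(j)})^{-1}=Y_{:,1:j}$ and $\|(T^{(j)})^{-1}\|_2\le\|T^{-1}\|_2$, (18) and (19) give
$$\|Z_j\|_2\le\|Y\|_2+Cc_1(\|Y\|_2+\|Z_j\|_2).$$
For small $c_1$, this contradicts $\|Z_j\|_2>2\|Y\|_2$. So on that event the martingale never stops, and (16) follows from (18) and (19). The second event of Lemma 4.3 gives (17). ∎

### 4.2 Rounding error analysis of DRCLUPP

**Theorem 4.6.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $*\in\{2,F\}$ and assume (8). Let $\operatorname{rank}X=n$, let $S$ be an $\epsilon$-embedding for $X$ with $\epsilon\le0.97$, and suppose that*
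$$\tau_*\|X\|_*\le c_0\,\sigma_n(X).\tag{20}$$
*Then, with probability at least $1-\delta$, Algorithm 4 runs to completion and*
$$\|\hat Q^\top\hat Q-I_n\|_*\le C_0\tau_*\|I_n\|_*,\qquad\|\hat Q\hat R-X\|_*\le C_0\tau_*\|X\|_* .$$
*Here $\tau_F=\sqrt b\,u\ln(16/\delta)$ and $\tau_2=\sqrt b\,u\ln(16m/\delta)$.*

For an $(\epsilon,p,n)$ oblivious embedding, the probability is at least $1-p-\delta$. The range $\epsilon\le0.97$ contains the range allowed by (1).

*Proof.* Write $\tau=\tau_*$. By (20), $u\le\tau\|I_n\|_*\le c_0$. The constants $C$ below do not depend on $c_0$, which we choose small at the end. We apply Lemmas 4.4 and 4.5 to each step conditionally on the preceding steps. The three matrix roundings, the Gram matrix and the first solve each fail with probability at most $\delta/8$. The second solve fails with probability at most $\delta/4$. Assume that none of them fails.

**Bounding the singular values of $\hat Q_1$.** By (8),
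$$\|\hat X_s-SX\|_F\le Cmu^2\|S\|_F\|X\|_F\le Cu\|X\|_2 .$$
By [22, Theorem 19.4], there is a matrix $Q_s$ with exactly orthonormal columns such that $\|Q_s\hat R_0-\hat M\|_F\le Csnu^2\|\hat M\|_F$. Let $\bar R_1$ be the double-word product $\hat R_0\hat N$.

If the LU factors are kept, then $|P\hat X_s-\hat M\hat N|\le Cnu^2|\hat M||\hat N|$ by [22, Theorem 9.3]. With the test in step 1, this gives
$$\|Q_s\bar R_1-P\hat X_s\|_F\le Csnu^2\|\hat M\|_F\|\hat N\|_F\le Cu\|\hat X_s\|_2 .$$
If they are reset, the left side is at most $Csnu^2\|\hat X_s\|_F\le Cu\|\hat X_s\|_2$ by (8). In both cases Lemma 4.4 yields
$$\|Q_s\hat R_1-PSX\|_2\le C\tau\|X\|_*\le Cc_0\sigma_n(X).$$
Since $\sqrt{1-\epsilon}>0.17$ and $\sqrt{1+\epsilon}<1.41$, we get $\frac16\|Xy\|_2\le\|\hat R_1y\|_2\le\frac32\|Xy\|_2$ for all $y$. Thus
$$\|\hat R_1\|_*\le\tfrac32\|X\|_*,\qquad\|\hat R_1^{-1}\|_2\le6/\sigma_n(X),$$
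and the singular values of $X\hat R_1^{-1}$ lie in $[\frac23,6]$. Lemma 4.5 now gives
$$\|\hat Q_1\hat R_1-X\|_*\le C\tau\|X\|_*.\tag{21}$$
Hence $\|\hat Q_1-X\hat R_1^{-1}\|_2\le Cc_0$, and the singular values of $\hat Q_1$ lie in $[\frac12,7]$.

**Bounding $\|\hat Q^\top\hat Q-I_n\|_*$.** By Lemma 4.4, $\|\hat G-\hat Q_1^\top\hat Q_1\|_*\le C\tau\|I_n\|_*$. So the eigenvalues of $\hat G$ lie in $[\frac15,50]$. The double-word Cholesky decomposition therefore succeeds, with a backward error of Frobenius norm at most $Cn^2u^2\le Cu$ [22, Theorems 10.3 and 10.7]. Applying Lemma 4.4 to the rounding of its factor gives
$$\|\hat R_2^\top\hat R_2-\hat Q_1^\top\hat Q_1\|_*\le C\tau\|I_n\|_* .$$
So the singular values of $\hat R_2$ lie in $[\frac13,8]$, and $Y=\hat Q_1\hat R_2^{-1}$ satisfies $\|Y^\top Y-I_n\|_*\le C\tau\|I_n\|_*$.

Since $\tau\|\hat R_2\|_*\|\hat R_2^{-1}\|_2\le24c_0$, Lemma 4.5 applies to the second solve, with $H=\hat R_1$. For $E=\hat Q\hat R_2-\hat Q_1$, it gives
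$$\|E\|_*\le C\tau\|I_n\|_*,\qquad\|E\hat R_1\|_*\le C\tau\|X\|_*.\tag{22}$$
The first claim follows from $\hat Q=Y+E\hat R_2^{-1}$. In particular, $\|\hat Q\|_2\le2$.

**Bounding $\|\hat Q\hat R-X\|_*$.** The double-word product $\hat R_2\hat R_1$ has an error of Frobenius norm at most $Cnu^2\|\hat R_2\|_F\|\hat R_1\|_F\le Cu\|X\|_2$. With Lemma 4.4, $\|\hat R-\hat R_2\hat R_1\|_*\le C\tau\|X\|_*$. The second claim now follows from (21), (22) and
$$\hat Q\hat R-X=\hat Q(\hat R-\hat R_2\hat R_1)+E\hat R_1+(\hat Q_1\hat R_1-X).\qquad∎$$

## 5 Comparison of the theoretical results

In the comparisons, $b$ and $\delta$ are fixed.

### 5.1 Comparison of applicability

Under (1)–(3), the estimates [1, (28), (32), (42), (43)] give $\|\hat R_1\|_F\|\hat R_1^{-1}\|_2\le0.056/(n^{3/2}u)$ and $\kappa_2(X\hat R_1^{-1})\le12.2$. Every matrix covered by Lemma 2.1 therefore satisfies
$$\frac{\|X\|_F}{\sigma_n(X)}\le\frac1{n^{3/2}u}.$$
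Condition (20) with $*=F$ raises this threshold by a factor of order $n^{3/2}$. It asks only that the relative Frobenius distance from $X$ to the rank-deficient matrices exceed a constant multiple of $u$. Nothing like (3) is needed.

### 5.2 Comparison of accuracy

The table lists the orders of the proved bounds.

| Algorithm | $\Vert\hat Q^\top\hat Q-I_n\Vert_F$ | $\Vert\hat Q\hat R-X\Vert_F$ |
|---|---|---|
| CholeskyQR2 [2] | $mnu$ | $n^{5/2}u\Vert X\Vert_2$ |
| Shifted and LU variants [3, 4] | $mnu$ | $n^2u\Vert X\Vert_2$ |
| RCLUPP [1], RCLUPPr [9], CholeskyQR2 [10] | $mnu$ | $n^{3/2}u\Vert X\Vert_F+n^2u\Vert X\Vert_2$ |
| RCLUPP, Theorem 3.2 | $m\sqrt n\,u$ | $nu\Vert X\Vert_F+n^{3/2}u\Vert X\Vert_2$ |
| DRCLUPP, Theorem 4.6 | $\sqrt n\,u$ | $u\Vert X\Vert_F$ |

No algorithm with floating-point output can improve the order of both entries in the last row.

**Proposition 5.1.** *Let $m\ge3n$, $nu\le1$ and $X=[I_n,\ 2I_n,\ 2I_n,\ 0]^\top$. For every $\hat Q\in\mathbb F^{m\times n}$ and every upper-triangular $\hat R$,*
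$$\max\Big(\frac{\|\hat Q^\top\hat Q-I_n\|_F}{\|I_n\|_F},\ \frac{\|\hat Q\hat R-X\|_F}{\|X\|_F}\Big)>\frac u9 .$$

*Proof.* Suppose not, and put $\zeta=\sqrt n\,u/9<0.01$, $U=X/3$ and $T=\hat R/3$. Then $U^\top U=I_n$ and $\hat QT=U+E$, where $\|E\|_F\le\zeta$ and $\|\hat Q^\top\hat Q-I_n\|_F\le\zeta$. It follows that $\|T\|_2\le1.02$, $\|T^{-1}\|_2\le1.02$ and $\|T^\top T-I_n\|_F\le3.1\zeta$.

After changing signs, we may assume that $T$ has positive diagonal. Comparing entries then gives
$$\|T-I_n\|_F\le\|T-T^{-\top}\|_F=\|T^{-\top}(T^\top T-I_n)\|_F\le3.2\zeta .$$
Hence $\|\hat Q-U\|_F=\|E-\hat Q(T-I_n)\|_F\le4.3\zeta<\sqrt n\,u/2$. But each nonzero entry $w\in\{\frac13,\frac23\}$ of $U$ is at distance $wu/2$ from $\mathbb F$, so $\|\hat Q-U\|_F\ge\sqrt n\,u/2$. This is a contradiction. ∎

### 5.3 Comparison of cost

We use classical matrix multiplication and count an FMA as two flops. Apart from the sketch and the small factorizations, RCLUPP needs $5mn^2$ flops to leading order.

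**Proposition 5.2.** *Let $b\le\sqrt n$, and let $f_S$ be the number of operations needed to form $SX$. Then DRCLUPP takes*
$$3mn^2+O\big(mn^2/b+sn^2+f_S\big)$$
*working-precision operations.*

*Proof.* A call to DProd uses $2m'n'b$ flops in step 2, or $n'(n'+1)b$ in symmetric mode. Its other steps use $O\big(m'n'+b(m'\sqrt{n'}+n'\sqrt{m'})\big)$ operations. Step 1 of DSolve uses $O(mnb)$ in total. So each solve, and the Gram matrix, costs
$$mn^2\big(1+O(1/b+n^{-1/2}+b/n)\big)=mn^2\big(1+O(1/b)\big).$$
The remaining steps cost $O(f_S+sn^2)$. ∎

A subsampled randomized Hadamard transform has $f_S=O(mn\log m)$ and, for fixed $\epsilon$ and $p$, $s=O((n+\log m)\log n)$; see [5, Section 2]. The last two terms are then $o(mn^2)$ when $\log m=o(n)$ and $n\log n=o(m)$. In that regime DRCLUPP uses fewer flops than RCLUPP once $b$ exceeds an absolute constant. A dense sketch would pay the double-word overhead on all of its $2smn$ flops.

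### 5.4 An extension to matrices of any rank

Meier et al. [27] stabilize sketched least-squares solvers by adding small noise to the input. Since (20) is so mild, noise at the level of the residual bound is enough here.

**Corollary 5.3.** *Let $X\in\mathbb F^{m\times n}$ be arbitrary, and let $\rho>0$ satisfy $\rho\ge\|X\|_2$. Assume (8), $\tau_2\le c_0/12$ and $m\ge C_1(n+\ln(4/\delta))$, where $C_1$ is a sufficiently large absolute constant. Let $\Omega\in\{\pm1\}^{m\times n}$ have independent uniform entries, and let $\theta$ be a power of two with*
$$6\tau_2\rho/c_0\le\theta\sqrt m\le12\tau_2\rho/c_0 .$$
*Apply DRCLUPP to $X+\theta\Omega$ with an independent $(\epsilon,p,n)$ oblivious embedding, $\epsilon\le0.97$. Then, with probability at least $1-p-2\delta$,*
$$\|\hat Q^\top\hat Q-I_n\|_2\le C\sqrt b\,u\ln\frac{16m}\delta,\qquad\|\hat Q\hat R-X\|_2\le C\rho\sqrt b\,u\ln\frac{16m}\delta .$$

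*Proof.* The matrix $X'=X+\theta\Omega$ is exactly representable in double-word form. Let $U\in\mathbb R^{m\times n}$ have orthonormal columns whose span contains the range of $X$.

We use [28, Theorem 4.6.1]. If a $k\times n$ matrix has independent, centered, isotropic rows with bounded subgaussian norm, then its singular values are within $C(\sqrt n+w)$ of $\sqrt k$ with probability at least $1-2e^{-w^2}$. Apply this to $\Omega$ and $\Omega^\top U$ with $w^2=\ln(4/\delta)$. With probability at least $1-\delta$, we get $\|\Omega\|_2\le2\sqrt m$ and
$$\sigma_n(X')\ge\sigma_n\big((I-UU^\top)X'\big)\ge\theta\big(\sigma_n(\Omega)-\|U^\top\Omega\|_2\big)\ge\theta\sqrt m/2\ge3\tau_2\rho/c_0 .$$
Also $\|X'\|_2\le3\rho$, so $X'$ satisfies (20) with $*=2$. Apply Theorem 4.6 and use $\|X'-X\|_2\le24\tau_2\rho/c_0$. ∎

A value of $\rho$ within a constant factor of $\|X\|_2$ can be read off a separate sketch of $X$.

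## 6 Conclusions and discussions

Both error bounds in the main theorem of [1] improve by a factor of order $\sqrt n$ for RCLUPP itself. With dithered products, the relative Frobenius errors become $O(u)$, which is optimal up to a constant, and the conditions on the LU factors disappear. In the spectral norm, errors $O(u\log m)$ are attainable for sufficiently tall matrices of any rank. With a fast sketch, these guarantees come at a lower leading flop count than that of RCLUPP.

The dimension-free bounds concern the modified algorithm, and we do not claim them for Algorithm 1. The absolute constants in Section 4 are large and have not been optimized. We report no numerical experiments, so the sizes at which DRCLUPP pays off in practice remain to be determined. We also do not know whether the factor $\log m$ in the spectral bounds can be removed.
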